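# A Short Proof of the Integral Inequality for Minimaxity in the Stein Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the estimation of a normal mean of dimension $p\ge3$ with unknown variance under scaled quadratic loss. Kubokawa (2009) expressed the risk of a shrinkage estimator through an integral of its shrinkage function, assumed nonnegative, bounded and measurable, and deduced an integral inequality sufficient for minimaxity. This paper proves the expression under the same assumptions by two one-variable integrations. The proof uses neither the Stein identity nor the chi-square identity, and differentiates nothing that depends on the shrinkage function. It also leads to a short proof of Kubokawa's condition for improving on the James-Stein estimator by a nondecreasing shrinkage function, with the assumption of absolute continuity removed.

*Key words and phrases:* Decision theory, integral inequality, James-Stein estimator, minimaxity, monotone likelihood ratio, risk function, scale invariance.

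## 1. Introduction

Stein (1956) and James and Stein (1961) showed that the usual estimator of a normal mean vector is inadmissible in three or more dimensions. The standard way of finding better estimators rests on two integration-by-parts formulas, the Stein identity (Stein (1973, 81)) and the chi-square identity (Efron and Morris (1976)). Together they turn minimaxity into a differential inequality for the shrinkage function; see Maruyama and Strawderman (2009) for a version covering spherically symmetric errors. Kubokawa (2009) replaced the differential inequality by an integral inequality, which applies to discontinuous shrinkage functions as well. His proof still passes through both identities, applied to an auxiliary function that solves a differential equation. The aim of this paper is to reach his result directly.

The model is as follows. Let $\boldsymbol X$ and $S$ be independent, with

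$$
\boldsymbol X\sim\mathcal N_p(\boldsymbol\theta,\sigma^2\boldsymbol I_p),\qquad S/\sigma^2\sim\chi^2_n,
$$

where $\omega=(\boldsymbol\theta,\sigma^2)$ is unknown, $p\ge3$ and $n\ge1$. The risk of an estimator $\widehat{\boldsymbol\theta}$ is $R(\omega,\widehat{\boldsymbol\theta})=E[\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2/\sigma^2]$, and $\boldsymbol X$ is minimax with constant risk $p$. For a Borel function $\psi$ on $(0,\infty)$, put

$$
\widehat{\boldsymbol\theta}_\psi=\Bigl(1-\frac{\psi(W)}{W}\Bigr)\boldsymbol X,\qquad W=\frac{\|\boldsymbol X\|^2}{S}.
$$

The constant function $\psi\equiv a_0=(p-2)/(n+2)$ gives the James-Stein estimator $\widehat{\boldsymbol\theta}^{JS}$. Replacing $(\boldsymbol X,S,\boldsymbol\theta)$ by $(\boldsymbol X/\sigma,S/\sigma^2,\boldsymbol\theta/\sigma)$ changes neither $W$ nor the loss, so we take $\sigma=1$ in all proofs.

In Section 2, we prove the main theorem of Kubokawa (2009), the integral expression of the risk for nonnegative bounded $\psi$. The idea is to add $S$ to the cross term $\boldsymbol X^t(\boldsymbol X-\boldsymbol\theta)$. The sum can be integrated explicitly along the orbits of the scale group, on which $W$ is constant. The regularity of $\psi$ then plays no role.

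In Section 3, we treat the other theorem of that paper, a condition of Kubokawa (1994) under which a nondecreasing $\psi$ with limit $a_0$ improves on $\widehat{\boldsymbol\theta}^{JS}$. An intermediate formula from Section 2 reduces it to a single change of sign. No result of either paper is used in our proofs.

## 2. Integral Inequality for the Minimaxity

### 2.1. Derivation of the integral inequality

Define

$$
\mathcal I(w)=\psi^2(w)+2\psi(w)-(n+p)\int_0^1z^{n/2}\psi(w/z)\,\mathrm dz .
$$

**Theorem 1** (Kubokawa (2009)). *Let $p\ge3$, and let $\psi$ be a nonnegative bounded Borel function. Then*

$$
R(\omega,\widehat{\boldsymbol\theta}_\psi)=p+E\Bigl[\frac{S}{\sigma^2W}\,\mathcal I(W)\Bigr].\tag{2.1}
$$

**Proof.** Put $\phi(w)=\psi(w)/w$ and $Q=\boldsymbol X^t(\boldsymbol X-\boldsymbol\theta)+S$. Expanding the square gives

$$
R(\omega,\widehat{\boldsymbol\theta}_\psi)=p+E\Bigl[\frac SW\{\psi^2(W)+2\psi(W)\}\Bigr]-2E[\phi(W)Q].\tag{2.2}
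$$

All the expectations here and below converge absolutely, since $\phi(W)\le(\sup\psi)\,S/\|\boldsymbol X\|^2$ and $E[\|\boldsymbol X\|^{-2}]<\infty$ for $p\ge3$.

Write $(\boldsymbol X,S)=(r\boldsymbol v,r^2)$ with $r>0$. The Jacobian is $2r^{p+1}$, so the density of $(\boldsymbol v,r)$ is proportional to

$$
f(\boldsymbol v,r)=r^{n+p-1}\exp\{-(\|r\boldsymbol v-\boldsymbol\theta\|^2+r^2)/2\},
\quad\text{and}\quad
\frac{\partial}{\partial r}(rf)=(n+p-Q)f .
$$

Now $rf$ vanishes at $r=0$ and $r=\infty$, while $W=\|\boldsymbol v\|^2$ does not depend on $r$. Integrating over $r$ first, we get

$$
E[\phi(W)Q]=(n+p)E[\phi(W)].\tag{2.3}
$$

Next, insert $2e^{-s/2}=\int_0^1sz^{-2}e^{-s/(2z)}\,\mathrm dz$ into the $\chi^2_n$ density and substitute $s=zt$. For any Borel $h\ge0$ this gives

$$
2\int_0^\infty h(s)\,s^{n/2-1}e^{-s/2}\,\mathrm ds=\int_0^1z^{n/2-1}\int_0^\infty t\,h(zt)\,t^{n/2-1}e^{-t/2}\,\mathrm dt\,\mathrm dz .
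$$

Given $\boldsymbol X$, take $h(s)=\phi(\|\boldsymbol X\|^2/s)$, for which $h(zS)=z\psi(W/z)/W$. Then

$$
2E[\phi(W)]=E\Bigl[\frac SW\int_0^1z^{n/2}\psi(W/z)\,\mathrm dz\Bigr].\tag{2.4}
$$

Substituting (2.3) and (2.4) into (2.2) yields (2.1). ■

Since $W$ has a Lebesgue density, the integral inequality follows at once.

**Proposition 1** (Kubokawa (2009)). *Under the assumptions of Theorem 1, $\widehat{\boldsymbol\theta}_\psi$ is minimax if $\mathcal I(w)\le0$ for almost all $w>0$.*

### 2.2. Relations with the earlier proof

Kubokawa's argument, the only earlier proof of Theorem 1 known to us, starts from the function

$$
\Psi(w)=\frac{w^{n/2}}2\int_w^\infty\frac{\psi(t)}{t^{n/2+2}}\,\mathrm dt ,
$$

which solves $n\Psi-2w\Psi'=\phi$ almost everywhere. The chi-square identity, applied conditionally on $\boldsymbol X$, replaces $\phi(W)$ by $S\Psi(W)$ in the cross term. The Stein identity is then applied to the vector field $\Psi(W)\boldsymbol X$, which in general is singular at the origin and differentiable only almost everywhere.

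The proof above dispenses with both identities, with the differential equation, and with the regularity of $\Psi$. It takes derivatives only of explicit smooth functions.

We claim novelty for the route and not for the two elementary formulas on it. Formula (2.4) also appears in Kubokawa's proof, as a consequence of the chi-square identity. It expresses the classical fact that a $\chi^2_n$ variable is distributed as the product of independent $\chi^2_{n+2}$ and $\mathrm{Beta}(n/2,1)$ variables. For suitably smooth $\phi$, formula (2.3) is the sum of the two usual identities

$$
E[\phi(W)\boldsymbol X^t(\boldsymbol X-\boldsymbol\theta)]=E[p\phi(W)+2W\phi'(W)],\qquad
E[\phi(W)S]=E[n\phi(W)-2W\phi'(W)].
$$

The derivatives cancel in the sum, which explains the choice of $Q$. The coordinate $\boldsymbol v=\boldsymbol X/\sqrt S$ is the standard maximal invariant under changes of scale, and is used in risk calculations by, for example, Maruyama and Strawderman (2020).

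## 3. Improvement on the James-Stein estimator

Let

$$
\psi_0(w)=\int_0^w\frac{y^{p/2-1}}{(1+y)^{(n+p)/2+1}}\,\mathrm dy\Big/\int_0^w\frac{y^{p/2-2}}{(1+y)^{(n+p)/2+1}}\,\mathrm dy .
$$

Theorem 2 of Kubokawa (2009) gives the following dominance result under the further assumptions that $\psi$ is absolutely continuous and $\int_0^1z^{n/2-1}|\psi'(w/z)|\,\mathrm dz<\infty$. Neither is needed here.

**Theorem 2.** *Let $p\ge3$, and suppose that*

(a) *$\psi$ is nondecreasing and $\lim_{w\to\infty}\psi(w)=a_0$,*

(b) *$\psi(w)\ge\psi_0(w)$ for all $w>0$.*

*Then $R(\omega,\widehat{\boldsymbol\theta}_\psi)\le R(\omega,\widehat{\boldsymbol\theta}^{JS})$ for all $\omega$. The inequality is strict for every $\boldsymbol\theta\ne\boldsymbol 0$ unless $\psi\equiv a_0$, in which case the two estimators coincide.*

**Proof.** We have $0<\psi\le a_0$, so (2.2) and (2.3) apply and give

$$
R(\omega,\widehat{\boldsymbol\theta}_\psi)=p+2E\Bigl[\int_0^{\psi(W)}\frac{(1+u)S-(n+p)}{W}\,\mathrm du\Bigr].
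$$

The same formula holds with $a_0$ in place of $\psi$. By Fubini's theorem,

$$
R(\omega,\widehat{\boldsymbol\theta}^{JS})-R(\omega,\widehat{\boldsymbol\theta}_\psi)=2\int_0^{a_0}D_{\boldsymbol\theta}(u)\,\mathrm du,\tag{3.1}
$$

where, with $I(\cdot)$ the indicator function,

$$
D_{\boldsymbol\theta}(u)=E_{\boldsymbol\theta}\Bigl[\frac{(1+u)S-(n+p)}{W}\,I(\psi(W)\le u)\Bigr].
$$

Fix $u\in(0,a_0)$. If the set $\{y:\psi(y)\le u\}$ is empty, then $D_{\boldsymbol\theta}(u)=0$. Otherwise, by (a), it is an interval with endpoints $0$ and some $w<\infty$, and the indicator equals $I(W\le w)$ almost surely. Also $\psi_0(w)\le u$, by (b) and the continuity of $\psi_0$.

First let $\boldsymbol\theta=\boldsymbol 0$. Then $Q=(1+W)S$, and the density of $W$ is proportional to $y^{p/2-1}(1+y)^{-(n+p)/2}$. Using (2.3) with $\phi(y)=I(y\le w)/\{y(1+y)\}$, we find that, for a constant $C>0$,

$$
D_{\boldsymbol 0}(u)=(n+p)E_{\boldsymbol 0}\Bigl[\frac{u-W}{W(1+W)}I(W\le w)\Bigr]
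=C\int_0^w\frac{(u-y)\,y^{p/2-2}}{(1+y)^{(n+p)/2+1}}\,\mathrm dy .
$$

This is nonnegative precisely because $u\ge\psi_0(w)$.

Now let $\boldsymbol\theta\ne\boldsymbol 0$. Put $T=\|\boldsymbol X\|^2$, and let $q$ be the $\chi_n^2$ density. Then $D_{\boldsymbol\theta}(u)=E_{\boldsymbol\theta}[k(T)]$ and $D_{\boldsymbol 0}(u)=E_{\boldsymbol 0}[k(T)]$, where

$$
k(t)=\frac1t\int_{t/w}^\infty s\{(1+u)s-(n+p)\}\,q(s)\,\mathrm ds .
$$

The integrand is negative for $s<s_0=(n+p)/(1+u)$ and positive for $s>s_0$. Hence $tk(t)$ is increasing for $t\le ws_0$ and positive for $t\ge ws_0$. There is therefore a $t_0\ge0$ such that $k\le0$ on $(0,t_0)$ and $k>0$ on $(t_0,\infty)$.

The ratio of the noncentral to the central chi-square density of $T$ is

$$
\ell(t)=e^{-\|\boldsymbol\theta\|^2/2}\sum_{j=0}^\infty\frac{\Gamma(p/2)}{j!\,\Gamma(p/2+j)}\Bigl(\frac{\|\boldsymbol\theta\|^2t}{4}\Bigr)^j,
$$

which is positive and strictly increasing on $[0,\infty)$. Thus $k(t)\{\ell(t)-\ell(t_0)\}$ is nonnegative, and is positive for $t>t_0$. It follows that

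$$
D_{\boldsymbol\theta}(u)=E_{\boldsymbol 0}[k(T)\ell(T)]>\ell(t_0)\,D_{\boldsymbol 0}(u)\ge0 .
$$

So (3.1) is nonnegative for every $\boldsymbol\theta$. If $\psi(y)<a_0$ for some $y$, then $D_{\boldsymbol\theta}(u)>0$ for all $u\in(\psi(y),a_0)$ and $\boldsymbol\theta\neq\boldsymbol 0$, and (3.1) is positive for such $\boldsymbol\theta$. ■

Formula (3.1) is a form of the integral expression of risk difference of Kubokawa (1994), with the level of $\psi$ as the variable of integration. The reduction to $\boldsymbol\theta=\boldsymbol 0$ by a monotone likelihood ratio follows Brewster and Zidek (1974) and Kubokawa (1994), and the sign-change argument is classical (Karlin (1968)). Maruyama and Takemura (2025) use a related reduction for a different sufficient condition when the variance is known.

The simplification comes from stopping at (2.3), before the integral in $\mathcal I$ is introduced. The proof in Kubokawa (2009) differentiates $\mathcal I$, works with a noncentral $F$-type density, and identifies $\psi_0$ by several integrations by parts. Here $\psi_0(w)$ appears directly, as the level $u$ at which the integral for $D_{\boldsymbol 0}$ vanishes.
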